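# On the asymptotic efficiency of the lasso with many collinear predictors and no sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the lasso in a model suited to ridge regression: the $p$ coefficients are i.i.d. normal, the errors are normal, the signal-to-noise ratio is of order one, and the eigenvalues of $X^TX$ decay like $j^{-\alpha}$. For uniformly distributed eigenvectors, we find the ratio of the in-sample mean square errors of the optimally tuned lasso and ridge estimates. It is $1+(1+o_P(1))/((\alpha-1)\log p)$ if $\alpha>1$, and $1+(\log 2+o_P(1))/\log\log p$ if $\alpha=1$. The lasso thus attains the Bayes risk asymptotically, while keeping a vanishing fraction of the predictors. For nonrandom designs we give a finite-sample criterion for such efficiency, and construct standardized designs on which the ratio tends to one, for $\alpha\ge1$ and for exponential decay. If $\alpha<1$, the ratio stays away from one for every design.

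**Keywords** Eigenvalue decay · Lasso · Multicollinearity · Random orthogonal matrices · Ridge regression

## 1 Introduction

Consider the model $Y=X\beta+\varepsilon$ with an $n\times p$ design matrix, and let $D=n^{-1}X^TX$. The ridge estimate and the lasso [17] are

$$\hat\beta(\tau)=(D+\tau I)^{-1}n^{-1}X^TY,\qquad \tilde\beta(s)=\arg\min_b\{(2n)^{-1}\|Y-Xb\|^2+s\|b\|_1\}.$$

Balasubramanian, Burman and Paul [1] determined how well ridge regression estimates $X\beta$ when the $\beta_j$ are i.i.d., $p$ is proportional to $n$, and the eigenvalues of $D$ decay like $j^{-\alpha}$. The optimal risk has order $p^{1/\alpha}$ for $\alpha>1$, order $p\log\log p/\log p$ for $\alpha=1$, and order $p$ for $\alpha<1$. They motivate the study by a familiar contrast. The lasso is recommended for sparse coefficients and mild correlation, and ridge regression for multicollinearity.

Their model has neither sparsity nor mild correlation. How much does the lasso lose in it? We show that, for typical eigenvectors, strong multicollinearity removes the cost of using the lasso on a dense signal. The decay needed for this is exactly the decay needed for ridge regression to improve on the rate of least squares.

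### 1.1 Related works

Correlation is known to help lasso prediction. Oracle inequalities that exploit it were obtained in [18], which treats decaying eigenvalues, and in [4]. Dense latent factor models are studied in [3]. In [11] the lasso is shown to attain minimax rates in some problems traditionally associated with ridge regression. These works give bounds or rates, and do not identify the lasso risk with the Bayes risk. Comparisons under weak signals favor ridge regression [14, 20].

Exact lasso asymptotics are available for Gaussian designs [2] and for rotationally invariant designs [7]. They require a nondegenerate limiting spectrum and determine the risk up to $o(p)$. For $\alpha\ge1$, the limiting spectrum is a point mass at zero and the whole risk is $o(p)$.

The closest precedent we know for our second-order term is [19]. There, minimum $\ell_1$-norm interpolation with isotropic Gaussian predictors and a sparse signal is shown to have prediction error asymptotic to $\sigma^2/\log(p/n)$. The underlying geometric idea, that polytopes with many random vertices resemble balls in some respects, goes back to work such as [8]. Our main proof starts from the joint density of the lasso and its subgradient [21]. It is a first-moment calculation in the spirit of face counting for random polytopes [6].

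### 1.2 Our contributions

All results assume normal coefficients and errors. For uniformly distributed eigenvectors and $\alpha\ge1$, we show that the lasso fit is close to a ridge fit with an explicit data-determined penalty, whenever that penalty is of order one. We find the squared distance between the two fits, including its constant (Theorem 4). This gives the first two terms of the optimal lasso risk (Theorem 5), with a lower bound that covers every data-driven penalty.

For nonrandom designs we obtain first-order results. These are sufficient conditions for efficiency (Theorems 1 and 2), and the exact range of decay rates for which efficiency is possible (Theorem 3).

## 2 Main results

**Notation** As in [1], $a\approx b$ means that $a/b\to1$, and $a\sim b$ means that $a/b$ is bounded away from zero and infinity. The symbol $\overset{P}{\approx}$ indicates convergence of the ratio in probability. Limits are taken as $p\to\infty$. The positive constants $c,C$ may change from line to line.

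### 2.1 Assumptions

Let $p\le n$, and let $D$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ with orthonormal eigenvectors $e_1,\dots,e_p$.

- **Condition 1.** The vectors $\beta$ and $\varepsilon$ are $N(0,\sigma_\beta^2I)$ and $N(0,\sigma^2I)$, and $\beta,\varepsilon,X$ are independent.
- **Condition 2.** $\tau_*:=\sigma^2/(n\sigma_\beta^2)\sim1$.
- **Condition 3.** Uniformly in $j$, $\lambda_j\sim c_pj^{-\alpha}$. Moreover, $\lambda_j\approx c_pj^{-\alpha}$ whenever $j\to\infty$ and $j/p\to0$. Here $c_p\sim p$, $p/\log p$ or $p^\alpha$, according as $\alpha>1$, $\alpha=1$ or $0<\alpha<1$.
- **Condition 3a.** Uniformly in $j$, $\lambda_j\sim pe^{-\alpha j}$, where $\alpha>0$.

The scalings make $\operatorname{tr}D\sim p$. When $p\sim n$, Condition 2 says that the proportion of variability explained stays away from 0 and 1, as in [1].

### 2.2 Risk decomposition

Put

$$H=D(D+\tau_*I)^{-1},\qquad k=\operatorname{tr}H,\qquad \ell=\log(p/k).$$

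Under Condition 1, $\hat\beta(\tau_*)$ is the posterior mean. The optimal ridge risk is therefore the Bayes risk,

$$L=E[\|X\hat\beta(\tau_*)-X\beta\|^2\mid X]=\sigma^2k.$$

Let $M$ be the infimum of $E[\|X\tilde\beta(\hat s)-X\beta\|^2\mid X]$ over all rules $\hat s=\hat s(X,Y)>0$. Like the ridge benchmark, these rules may use $\sigma$ and $\sigma_\beta$. The risk of any estimate is $L$ plus its mean squared distance from the posterior mean. Hence

$$M=L+E\Big[\inf_{s>0}\|X\tilde\beta(s)-X\hat\beta(\tau_*)\|^2\,\Big|\,X\Big].\tag{1}$$

### 2.3 Decay of eigenvalues and efficiency

In this subsection $X$ is nonrandom. The covariance matrix of $\hat\beta(\tau_*)$ is $\sigma_\beta^2H$. The first result applies when the ridge coefficients have nearly equal variances and small correlations. The predictors themselves may be highly correlated.

**Theorem 1** (A finite-sample criterion) *Assume Condition 1. There are absolute constants $\ell_0,C$ with the following property. Let $\ell\ge\ell_0$ and $0\le\delta\le\ell^{-3/2}$. Suppose that $\max_iH_{ii}\le(1+\delta)k/p$, and that $|H_{ij}|\le\delta(H_{ii}H_{jj})^{1/2}$ for all distinct $i,j$ in a set $\mathcal I$ of at least $(1-\delta)p$ indices. Then, for a nonrandom penalty, the lasso has risk at most*

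$$L\{1+C\delta\ell^{3/2}+C\ell^{-1}\log\ell\}.$$

**Theorem 2** (Exponential decay) *Assume Conditions 1, 2 and 3a, and suppose that $\|e_j\|_\infty^2\le Cp^{-1}\log p$ for $2\le j\le p/2$. Then $M/L=1+O(\log\log p/\log p)$.*

The next result shows that efficiency is compatible with exactly standardized predictors, and that $\alpha=1$ is the threshold.

**Theorem 3** (The threshold) *Assume Conditions 1 and 2.*

*(a) Let $\lambda_1,\dots,\lambda_p$ have sum $p$, and satisfy either Condition 3 with $\alpha\ge1$ or Condition 3a. For all large $p$ there is a matrix $D$ with these eigenvalues and unit diagonal such that $M/L\to1$.*

*(b) Under Condition 3 with $\alpha<1$, there is $c>0$ such that $M/L\ge1+c$ for all large $p$ and all choices of eigenvectors.*

## 3 Random design case

We now keep the eigenvalues fixed and choose the eigenvectors at random.

- **Condition 4.** $D=U\operatorname{diag}(\lambda_j)U^T$, where $U$ is uniformly (Haar) distributed on the orthogonal group.

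The diagonal of $D$ is no longer required to be constant. With probability tending to one, the eigenvectors satisfy the bound in Theorem 2. That theorem therefore covers exponential decay, and Theorem 3(b) covers $\alpha<1$. For $\alpha\ge1$ we can say much more.

When $\tilde\beta(s)\ne0$, define the *implied ridge penalty*

$$\hat\tau(s)=\frac{\|n^{-1}X^T(Y-X\tilde\beta(s))\|^2}{s\|\tilde\beta(s)\|_1},$$

and otherwise put $\hat\tau(s)=\infty$. Along the lasso path, $\hat\tau(s)$ moves continuously from $0$ to $\infty$.

**Theorem 4** (The lasso path) *Assume Conditions 1–4 with $\alpha\ge1$, and fix $K>1$ and $\epsilon>0$. There is $c>0$ such that, for large $p$ and each nonrandom $s>0$, the following holds outside an event of probability at most $e^{-ck/\ell}$. If $\hat\tau=\hat\tau(s)$ lies in $[\tau_*/K,K\tau_*]$, then both*

$$\frac{\#\{i:\tilde\beta_i(s)\ne0\}}{\operatorname{tr}[D(D+\hat\tau I)^{-1}]}\qquad\text{and}\qquad \alpha\ell\,\frac{\|X\tilde\beta(s)-X\hat\beta(\hat\tau)\|^2}{n\hat\tau\|\hat\beta(\hat\tau)\|^2}$$

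*are within $\epsilon$ of $1$.*

Since $k/\ell$ grows polynomially in $p$, the conclusion holds simultaneously on any grid of penalties of polynomial size.

**Theorem 5** (The optimal lasso risk) *Under Conditions 1–4 with $\alpha\ge1$,*

$$\frac ML-1\ \overset{P}{\approx}\ \begin{cases}\dfrac1{(\alpha-1)\log p},&\alpha>1,\\[2ex]\dfrac{\log2}{\log\log p},&\alpha=1.\end{cases}\tag{2}$$

*The same expansion holds for the rule that chooses $s$ from a suitable nonrandom grid so that $\hat\tau(s)$ is closest to $\tau_*$ (if $\alpha>1$) or to $2\tau_*$ (if $\alpha=1$). This rule selects $k(1+o_P(1))$ predictors in the first case and $\frac k2(1+o_P(1))$ in the second.*

For $\alpha=2$, for example, the lasso keeps on the order of $\sqrt p$ predictors, although all $p$ coefficients are nonzero. Its risk is about $1+1/\log p$ times the Bayes risk. At $\alpha=1$, the distance between the two paths is comparable to the cost of mistuning ridge regression by a constant factor. This is why the best implied penalty doubles.

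The result extends to designs with Gaussian rows, of the kind considered in [1].

**Corollary 1** *Let $X=Z\operatorname{diag}(\sqrt{\lambda_j})U^T$, where $Z$ has i.i.d. $N(0,1)$ entries and is independent of the Haar matrix $U$. Suppose that $p/n\to c\in(0,1)$, that Conditions 1 and 2 hold, and that the population eigenvalues $\lambda_j$ satisfy Condition 3 with $\alpha\ge1$. Then (2) holds.*

## 4 Proofs

### 4.1 Auxiliary technical results

We first rescale. Let $G=D/\tau_*$, with eigenvalues $x_j=\lambda_j/\tau_*$, and write $\|y\|_Q^2=y^TQy$. Put

$$v=\sigma_\beta X^TY/\sigma^2,\qquad t=s/(\tau_*\sigma_\beta),\qquad b=b_t=\tilde\beta(s)/\sigma_\beta.$$

Given $X$, the vector $v$ is $N(0,G+G^2)$. The lasso is characterized by

$$v=a+Gb,\qquad\|a\|_\infty\le t,\qquad a_i=t\operatorname{sign}(b_i)\ \text{ if }b_i\ne0.\tag{3}$$

The rescaled ridge estimate with penalty $\tau_*/\kappa$ is $z_\kappa=\kappa(I+\kappa G)^{-1}v$. We write $z=z_1$, which is $N(0,H)$. By (1),

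$$M-L=\sigma^2E\big[\inf_t\|b_t-z\|_G^2\,\big|\,X\big].$$

Let $H_\kappa=\kappa G(I+\kappa G)^{-1}$ and $d(\kappa)=\operatorname{tr}H_\kappa$. For nonrandom $\kappa$, the means of $\|z_\kappa\|^2$ and $\|z_\kappa-z\|_G^2$ are

$$\psi(\kappa)=\sum_j\frac{\kappa^2x_j(1+x_j)}{(1+\kappa x_j)^2},\qquad R(\kappa)=\sum_jr_j,\quad\text{where } r_j=\frac{(\kappa-1)^2x_j^2}{(1+x_j)(1+\kappa x_j)^2}.$$

Note that $\psi(\kappa)$ lies between $k$ and $\kappa^2k$. Finally, put $\theta=(c_p/\tau_*)^{1/\alpha}$ and $\rho=k/\ell$.

**Lemma 1** *Assume Conditions 2 and 3 with $\alpha\ge1$. Uniformly for $\kappa$ in compact subsets of $(0,\infty)$,*

$$d(\kappa)\approx\kappa^{1/\alpha}k,\qquad\operatorname{tr}[G(I+\kappa G)^{-2}]\approx d(\kappa)/(\alpha\kappa).$$

*(a) If $\alpha>1$, then $k\sim\theta$, $\ell\approx(1-1/\alpha)\log p$ and $R(\kappa)\sim(\kappa-1)^2k$.*

*(b) If $\alpha=1$, then $\ell\approx\log\log p$, $\rho\approx\theta$, $\psi(\kappa)\approx\kappa^2k$ and $R(\kappa)\approx\rho(\kappa-1-\log\kappa)$.*

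The next lemma is a form of the usual duality gap bound.

**Lemma 2** *For any $b',a'\in\mathbb R^p$ with $\|a'\|_\infty\le t$,*

$$\|b_t-z\|_G^2\le\|b'-z\|_G^2+\|a'-z\|_{G^{-1}}^2+2(t\|b'\|_1-\langle a',b'\rangle).$$

For random designs we split $b\ne0$ into a multiple of $a$ and an orthogonal remainder:

$$b=\kappa a+w,\qquad\langle a,w\rangle=0,\qquad\kappa=t\|b\|_1/\|a\|^2=\tau_*/\hat\tau(s).$$

Substitution in (3) gives the exact identities

$$b=z_\kappa+(I+\kappa G)^{-1}w,\qquad\kappa a=z_\kappa-H_\kappa w,\qquad\langle z_\kappa,w\rangle=w^TH_\kappa w.\tag{4}$$

Let $S$ be the support of $b$, let $\Xi=\operatorname{diag}(x_j)$, and define

$$m=|S|,\quad u=\frac{t\sqrt p}{\|a\|},\quad\xi=\frac{(|b_i|)_{i\in S}}{\|b\|_1},\quad\omega=\frac{U^Tw}{\|w\|},\quad g=(\Xi+\Xi^2)^{-1/2}U^Tv.$$

Here $1\le u\le\sqrt p$, and $g$ is standard normal and independent of $U$. For fixed $t$, we have $w\ne0$ almost surely on $\{b\ne0\}$.

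We compare these variables with a reference law $P_0$. Under $P_0$, the vector $\xi$ is uniform on the probability simplex in $\mathbb R^m$, $g$ is standard normal, and $\omega$ is uniform on the unit sphere and independent of $g$. For a set $W$ of pairs $(g,\omega)$, let $W^+$ be its enlargement by distance $p^{-2}$ in $g$. With $d=d(\kappa)$, $q=P(|N(0,1)|>u)$ and $\chi=u^{-2}+q$, put

$$\mathcal E(m,\kappa,u)=2m-d-pq+m\log(dpq/m^2)+m\chi.$$

The following is the main tool.

**Lemma 3** *Assume Conditions 1–4, and fix $A>0$. Let $t\in[p^{-A},p^A]$ be nonrandom, and let $\mathcal P$ be a Borel set of triples $(m,\kappa,u)$ with $m\ge1$, $u\ge1$ and $\kappa\in[p^{-A},p^A]$. For measurable families of sets $B_m$ and $W_\kappa$, and large $p$,*

$$P\{\|g\|\le p,\ (m,\kappa,u)\in\mathcal P,\ \xi\in B_m,\ (g,\omega)\in W_\kappa\}\le p^C\sup_{\mathcal P}e^{\mathcal E(m,\kappa,u)}P_0(B_m)P_0(W_\kappa^+).$$

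*The constant $C$ does not depend on $t$ or on the sets.*

**Lemma 4** *(a) For an absolute constant $C$, we have $\mathcal E\le Cd/\log(ep/d)$.*

*(b) Suppose that $d/p\to0$. Then $\sup_{m,u}\mathcal E\le(1+o(1))d/(2\log(p/d))$. Moreover, for each $\epsilon>0$ there is $c>0$ such that eventually $\mathcal E\le-cd$, unless both $m/d$ and $u^2/(2\log(p/d))$ are within $\epsilon$ of $1$.*

### 4.2 Proofs of the main results

*Proof of Theorem 1* Put

$$h=(1+\delta)k/p,\qquad u_1^2=2\ell+4\log\ell,\qquad u_2^2=2\ell-6\log\ell,\qquad t=u_1\sqrt h.$$

We construct the two vectors in Lemma 2.

Let $a'$ be the point of $[-t,t]^p$ nearest to $z$ in the norm $\|\cdot\|_{H^{-1}}$. Talagrand's transport inequality [16] implies that $E\operatorname{dist}^2(g,\mathcal K)\le-2\log P(g\in\mathcal K)$ for a standard normal $g$ and a closed set $\mathcal K$. Šidák's inequality [15] gives $P(\|z\|_\infty\le t)\ge\prod_iP(|z_i|\le t)$. Also, $P(|N(0,1)|\le u_1)^2\ge1-e^{-u_1^2/2}$, since a square contains its inscribed disc. As $H^{-1}=I+G^{-1}$, we obtain

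$$E\|a'-z\|^2+E\|a'-z\|_{G^{-1}}^2\le-p\log(1-e^{-u_1^2/2})\le2k/\ell^2.\tag{5}$$

Let $\phi$ be the standard normal density, and let $F(y)=\operatorname{sign}(y)1\{|y|>u_2\}/(2\phi(u_2))$. For a standard normal variable $N$,

$$E[NF(N)]=1,\qquad E|F(N)|\le1/u_2,\qquad EF(N)^2\le Ce^{u_2^2/2}.$$

Set $f_i=\sqrt{H_{ii}}\,F(z_i/\sqrt{H_{ii}})$ for $i\in\mathcal I$, and $f_i=z_i$ otherwise. Then $\zeta=f-z$ satisfies $E\zeta z^T=0$. Take

$$b'=f-H\zeta=z+(I-H)\zeta.$$

We need to bound $Q=E\zeta^TH\zeta$. Let $\Gamma(r)=EF(N)F(N')$ for a standard normal pair with correlation $r$. The derivative in $r$ of a bivariate normal distribution function is its density [13], so

$$\Gamma'(r)=\frac{e^{u_2^2r/(1+r)}+e^{-u_2^2r/(1-r)}}{2\sqrt{1-r^2}}=1+O(\ell^2r^2),\qquad|r|\le\delta.$$

For distinct $i,j\in\mathcal I$, we have $E\zeta_i\zeta_j=(H_{ii}H_{jj})^{1/2}(\Gamma(r)-r)$, where $r$ is the correlation of $z_i$ and $z_j$. Since $\Gamma(0)=0$, it follows that $|E\zeta_i\zeta_j|\le C\ell^2\delta^2|H_{ij}|$. Using $\sum_{i,j}H_{ij}^2\le k$, we get

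$$Q\le Chk\,e^{u_2^2/2}+C\ell^2\delta^2k\le Ck(\ell^{-3}+\ell^2\delta^2)\le Ck/\ell.$$

Now $E\|b'-z\|_G^2=E\zeta^TH(I-H)\zeta\le Q$. Since $\|H\zeta\|_1^2\le p\,\zeta^TH\zeta$,

$$tE\|b'\|_1\le(1+\delta)k(u_1/u_2+\delta u_1)+t\sqrt{pQ}\le k\{1+C\delta\ell^{3/2}+C\ell^{-1}\log\ell\}.$$

Finally, $E\langle z,b'\rangle=k$. By (5) and the Cauchy–Schwarz inequality,

$$E\langle a',b'\rangle=k+E\langle a'-z,z\rangle+E\langle a'-z,b'-z\rangle\ge k-Ck/\ell.$$

Lemma 2 completes the proof. ∎

*Proof of Theorem 2* Let $\Pi$ be the projection onto the first $N=\lceil\alpha^{-1}(\log p+3\log\log p)\rceil$ eigenvectors. Apply Lemma 2 with $b'=\Pi z$, $a'=(I-\Pi)z$ and $t=\|a'\|_\infty$, so that $\langle a',b'\rangle=0$. We have

$$E\|b'-z\|_G^2\le\sum_{j>N}x_j\le C(\log p)^{-3},\qquad E\|a'-z\|_{G^{-1}}^2=\sum_{j\le N}\frac1{1+x_j}=O(\log\log p).$$

Each coordinate of $a'$ has variance at most $C/(p\log^2p)$, because the $x_j$ with $j>p/2$ are exponentially small. Hence $Et^2\le C/(p\log p)$. Also $E\|b'\|_1^2\le pN$, so $E[t\|b'\|_1]=O(1)$. The result follows because $k\sim\log p$. ∎

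*Proof of Theorem 3* (a) A Hadamard matrix of order $B$ exists whenever $B-1$ is a prime congruent to 3 modulo 4 [12]. The prime number theorem for this progression, with error $O(p/\log^4p)$, allows us to choose such a $B$ with $1\le p-B\le p/\log^2p$.

Make the first column of this matrix constant, normalize all columns, and pad them with zeros to length $p$. Call the first vector $e_0$. Use the others, in an order chosen below, as eigenvectors for $\lambda_2,\dots,\lambda_B$.

Their orthogonal complement has a basis consisting of $e_0$ and the last $p-B$ coordinate vectors. On it we want a matrix with eigenvalues $\lambda_1,\lambda_{B+1},\dots,\lambda_p$ and diagonal $(\Delta,1,\dots,1)$, where $\Delta=B-\sum_{j=2}^B\lambda_j$. By Horn's theorem [10], such a matrix exists if the eigenvalues majorize the diagonal. For large $p$,

$$1\le\lambda_1-(p-B)\le\Delta\le\lambda_1,$$

and the two lists have equal sums. From the first term on, the partial sums of the diagonal are affine and those of the eigenvalues are concave. Majorization follows. The resulting $D$ has unit diagonal. Under Condition 3a, Theorem 2 now applies.

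Under Condition 3, put $h_j=x_j/(1+x_j)$ and $k'=\sum_{j=2}^Bh_j\approx k$. For $i,j\le B$, the complement contributes a number in $[0,1/B]$ to $H_{ij}$. Thus $k'/B\le H_{ii}\le(k'+1)/B$.

Order the Hadamard vectors at random. For distinct $i,j\le B$, their contribution to $H_{ij}$ is $(2T-k')/B$, where $T$ is a sum of $B/2-1$ values sampled without replacement from $h_2,\dots,h_B$. Exponential moments of such a sum are bounded by those under sampling with replacement [9]. Bernstein's inequality and a union bound therefore give an ordering with $|H_{ij}|\le C\sqrt{k\log p}/p$ for all these pairs.

For $i>B$, we have $\lambda_1e_{1i}^2\le D_{ii}=1$, so $H_{ii}\le\lambda_1^{-1}+x_{B+1}=o(k/p)$. Theorem 1 applies with $\delta=2/\log^2p$, and gives $M/L\to1$.

(b) Put $y=G^{-1/2}v$, whose covariance is $I+G$. For a given support $S$ and sign pattern, (3) gives

$$G^{1/2}(b-z)=(\Pi_S-H)y-tc_S.$$

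Here $\Pi_S$ projects onto the span of the columns of $G^{1/2}$ indexed by $S$, and the vector $c_S$ depends only on $G$, $S$ and the signs.

At least $N=\lfloor p/2\rfloor$ eigenvalues of $H$ lie in a fixed interval $[c,1-c]$. On the corresponding subspace $\|(\Pi_S-H)y'\|\ge c\|y'\|$, because $2\Pi_S-I$ is an isometry. The squared distance from $(\Pi_S-H)y$ to the span of $c_S$ is therefore stochastically at least $c^2\chi^2_{N-1}$.

There are $3^p$ signed supports, and $3^pP(\chi^2_{N-1}\le\epsilon p)\to0$ for small $\epsilon$. Hence $M-L\ge c'\sigma^2p\ge c'L$. ∎

*Proof of Theorem 4* We may take $\epsilon$ small, and we write $\simeq$ for equality up to a factor $1+O(\epsilon)$ for large $p$. Call an event *negligible* if its probability is at most $e^{-c\rho}$ for some $c>0$. Since $\rho/\log p\to\infty$, polynomial factors do not affect this property.

Outside a negligible event, $1\le\|g\|\le p$ and

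$$\|z_\kappa\|^2\simeq\psi(\kappa),\qquad\|z_\kappa-z\|_G^2\simeq R(\kappa)\qquad\text{for all }\kappa\in[1/K,K].\tag{6}$$

Indeed, after removing $(\kappa-1)^2$ from the second quantity, both are weighted sums of the $g_j^2$ with bounded weights and total weight at least $c\theta$. The logarithms of the weights are uniformly Lipschitz in $\kappa$, so Bernstein's inequality on a finite net suffices.

Suppose the lasso at $t$ has $\kappa\in[1/K,K]$. Then $\|a\|\le t\sqrt p$ and $\|b\|_1\le Kpt$. Since $b\ne0$, this gives $t\le\|v\|\le p^Ct$. We may therefore assume that $t\in[p^{-A},p^A]$ for a fixed $A$. Also, $d=d(\kappa)\sim k$ and $\log(p/d)\approx\ell$.

Put $\nu=\|w\|/\sqrt p$. We claim that, outside a negligible event, $\kappa\in[1/K,K]$ implies:

1. $m\simeq d$ and $u^2\simeq2\ell$;
2. $m\|\xi\|^2\ge2-\epsilon$;
3. $w^TQw\simeq\nu^2\operatorname{tr}Q$, for $Q=H_\kappa$ and $Q=G(I+\kappa G)^{-2}$;
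4. $|\langle y,w\rangle|\le\nu(\|y\|+1)\sqrt{(1+\epsilon)d/\ell}$, for $y=z_\kappa$ and $y=G(I+\kappa G)^{-1}(z_\kappa-z)$.

Claim 1 follows from Lemmas 3 and 4(b). For each other claim, these lemmas bound the failure probability by the supremum of its reference probability times $p^C\exp\{(1+o(1))d/(2\ell)\}$.

For claim 2, represent $\xi$ under $P_0$ by normalized independent standard exponential variables. The upper tail of their sum and the lower tail of their sum of squares give reference probability at most $2e^{-cm}$, and $m\simeq d$ by claim 1.

For claim 3, both matrices have bounded norm and trace of order $k$. Representing $\omega$ as a normalized Gaussian vector gives reference probability at most $Ce^{-ck}$.

For claim 4, we have $U^Ty=T_\kappa g$ for a bounded diagonal matrix $T_\kappa$ that depends only on $\kappa$. Because of the added 1, the enlarged failure set is contained in

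$$\{p\langle T_\kappa g,\omega\rangle^2>(1+\epsilon)(d/\ell)\|T_\kappa g\|^2\}.$$

By the spherical cap bound $P_0(|\omega_1|>r)\le2e^{-pr^2/2}$, this set has reference probability at most $2\exp\{-(1+\epsilon)d/(2\ell)\}$. All four claims follow.

We now bound $\nu$ from both sides. The last identity in (4), with claims 3 and 4, gives

$$\nu^2\le(1+O(\epsilon))\frac{\|z_\kappa\|^2}{d\ell}.\tag{7}$$

Consequently $\|H_\kappa w\|^2\le w^TH_\kappa w=O(\|z_\kappa\|^2/\ell)$, and (4) gives $\|\kappa a\|\approx\|z_\kappa\|$. Next, $\|w\|^2=\|b\|^2-\|\kappa a\|^2$ and $\|b\|_1=\|\kappa a\|\sqrt p/u$. By claims 1 and 2, and since $d\ell/p\to0$,

$$\nu^2=\|\kappa a\|^2\Big(\frac{\|\xi\|^2}{u^2}-\frac1p\Big)\ge(1-O(\epsilon))\frac{\|z_\kappa\|^2}{d\ell}.$$

The two bounds match. By (4), claim 3 and Lemma 1,

$$\|b-z_\kappa\|_G^2\simeq\frac{\nu^2d}{\alpha\kappa}\simeq\frac{\|z_\kappa\|^2}{\alpha\kappa\ell}.\tag{8}$$

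Since $\sigma^2\|z_\kappa\|^2/\kappa=n\hat\tau\|\hat\beta(\hat\tau)\|^2$, the theorem follows from (8) and claim 1. ∎

*Proof of Theorem 5* We keep the conventions of the preceding proof.

**Step 1: extreme values of $\kappa$.** We show that there is $K>2$ such that, for any fixed $A$ and uniformly in $t\in[p^{-A},p^A]$, the event

$$\kappa\in[p^{-A},p^A]\setminus[1/K,K],\qquad\|b-z\|_G^2\le\rho\tag{9}$$

is negligible.

By (4), on this event the vector $(\sqrt{r_j}g_j)_j$ has squared distance at most $\rho$ from the line spanned by $\Xi^{1/2}(I+\kappa\Xi)^{-1}\omega$. Let $W_\kappa$ be the set of such pairs $(g,\omega)$. Since $r_j\le\max(1,x_j)=O(p)$, the squared distance is at most $2\rho$ on $W_\kappa^+$. The Gaussian Laplace transform and eigenvalue interlacing give, for every fixed $\eta>0$,

$$P_0(W_\kappa^+)\le p^C\exp\Big\{2\eta\rho-\frac12\sum_j\log(1+2\eta r_j)\Big\}.\tag{10}$$

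First let $\kappa\le1/K\le\eta\le1/2$. If $1\le x_j\le1/\eta$, then $x_j/32\le r_j\le1/\eta$, and hence $\log(1+2\eta r_j)\ge\eta x_j/32$. The sum of these $x_j$ is asymptotic to $\rho\log(1/\eta)$ when $\alpha=1$, and has larger order than $\rho$ when $\alpha>1$. We can therefore fix $\eta$ so small that (10) is at most $p^Ce^{-\eta\rho}$.

By Lemmas 1 and 4(a), $\mathcal E\le Cd(1/K)/\ell\le2CK^{-1/\alpha}\rho$. For large $K$ this is at most $\eta\rho/2$, and Lemma 3 applies.

Next let $\kappa\ge K$, and put $N=\min(p,\theta\kappa^{1/\alpha})$. For large $K$, at least $cN$ indices satisfy $1/\kappa\le x_j\le1$, and these have $r_j\ge1/32$. Condition 3 gives $d(\kappa)\le CN$ if $\alpha>1$, and $d(\kappa)\le CN\log(ep/N)$ if $\alpha=1$. In both cases Lemma 4(a) gives $\mathcal E\le CN$, with constants independent of $K$.

This time fix $\eta\ge1$ so large that (10) yields $e^{\mathcal E}P_0(W_\kappa^+)\le p^Ce^{2\eta\rho-2N}$. Then increase $K$ until $N\ge2\eta\rho$, which is possible because $\rho=O(\theta)=o(p)$. Lemma 3 shows that (9) is negligible.

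The same Laplace bounds, applied directly to $g$ with $\kappa=0$ and $\kappa=\infty$, show that outside a negligible event

$$\|z\|_G^2\ge2\rho,\qquad\|z\|_{G^{-1}}^2\ge2\rho.\tag{11}$$

**Step 2: reduction to a grid.** Work on the event where (11) holds and $1\le\|g\|\le p$. By (3), $\|b-z\|_G=\|a-z\|_{G^{-1}}$. If this distance is at most $\sqrt\rho$, then $\|b\|_G\ge1$ and $\|a\|_{G^{-1}}\ge1$. It follows that $\|b\|$, $\|a\|$, $t=\|a\|_\infty$ and $\kappa$ all lie in $[2p^{-A},p^A/2]$ for a fixed $A$. The same is true when $\kappa\in[1/K,K]$, by the bounds in the preceding proof.

Monotonicity of the subgradient in (3) gives $\|b_t-b_{t'}\|\le|t-t'|\sqrt p/x_p$. Hence there is a nonrandom grid in $[p^{-A},p^A]$, of polynomial size, such that rounding any of the above $t$ to the grid changes $G^{1/2}b$ and $\kappa$ by at most $1/p$. Outside a negligible event, Step 1 and the conclusions of the preceding proof hold at every grid point.

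**Step 3: optimization.** Consider a grid point with $\kappa\in[1/K,K]$. By (6) and (7), $\nu^2=O(1/\ell)$. The second case of claim 4 then gives

$$|(z_\kappa-z)^TG(b-z_\kappa)|\le C\nu\sqrt\rho\,(\|z_\kappa-z\|_G+1)=o(R(\kappa)+\rho).$$

Together with (6) and (8), this yields

$$\|b-z\|_G^2\simeq R(\kappa)+\frac{\psi(\kappa)}{\alpha\kappa\ell}.\tag{12}$$

If $\alpha>1$, the first term exceeds $\rho$ unless $\kappa=1+O(\ell^{-1/2})$. So the minimum of the right side is asymptotic to $\rho/\alpha$, as is its value at $\kappa=1$.

If $\alpha=1$, the right side is asymptotic to $\rho(2\kappa-1-\log\kappa)$. This has minimum $\rho\log2$, at $\kappa=1/2$.

Write $c_\alpha=1/\alpha$ or $\log2$ in the two cases. Since $c_\alpha<1$, Steps 1 and 2 show that no other penalty does better. By continuity the path passes through the minimizing value of $\kappa$, so some grid point comes within $1/p$ of it. Outside a negligible event, both $\inf_t\|b_t-z\|_G^2$ and the value for the stated rule are therefore $\simeq c_\alpha\rho$.

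Finally, (3) gives $\|b_t\|_G^2\le\langle v,b_t\rangle$. Hence $\sup_t\|b_t-z\|_G\le2\|G^{-1/2}v\|$, whose fourth moment is polynomial in $p$. Negligible events thus contribute $o(1)$ to the expectations. Letting $\epsilon\to0$, we see that both quantities, divided by $\rho$, converge to $c_\alpha$ in mean.

Their conditional expectations given $X$ then converge in probability. Thus $M/L-1\overset{P}{\approx}c_\alpha/\ell$, which is (2). The number of selected predictors follows from claim 1 and Lemma 1. ∎

*Proof of Corollary 1* Given $Z$, Condition 4 holds with the sample eigenvalues $\hat\lambda_j$. The singular values of an $n\times N$ standard Gaussian matrix lie within $\sqrt N+r$ of $\sqrt n$, except with probability $2e^{-r^2/2}$ [5]. Apply this with $r=n^{1/4}$ to the first $N$ columns of $Z$, simultaneously for all $N\le p$.

On the resulting event, $\hat\lambda_j\sim\lambda_j$ uniformly. For $j\le N=o(p)$, split $n^{-1}XX^T$ after the first $N$ columns of $Z$. Weyl's inequality gives

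$$(1-o(1))\lambda_j\le\hat\lambda_j\le(1+o(1))\lambda_j+C\lambda_N.$$

Taking $N=\lceil\sqrt{jp}\,\rceil$ verifies Condition 3 along any sequence of outcomes in these events. Now apply Theorem 5 conditionally on $Z$. ∎

### 4.3 Proofs of auxiliary results

*Proof of Lemma 1* Let $f$ be continuous with $|f(x)|\le C\min(1,x^r)$, where $r\alpha>1$. Condition 3 and dominated convergence give

$$\theta^{-1}\sum_jf(x_j)\to\int_0^\infty f(y^{-\alpha})\,dy.$$

For $\alpha>1$, this applies to all the sums in the lemma. The limit of $d(\kappa)/\theta$ is a constant multiple of $\kappa^{1/\alpha}$. Its derivative in $\kappa$ is the limit of $\theta^{-1}\operatorname{tr}[G(I+\kappa G)^{-2}]$.

For $\alpha=1$, summing the harmonic series gives $k\approx\theta\log(p/\theta)\approx\theta\log\log p$. If $f(x)=c'x/(1+x)+O(\min(1,x^2))$, then $\sum_jf(x_j)=c'k+O(\theta)$. This handles $d$, $\psi$ and the trace. For $R$, use $r=2$ above and

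$$(\kappa-1)^2\int_0^\infty\frac{dx}{(1+x)(1+\kappa x)^2}=\kappa-1-\log\kappa.$$

The same arguments apply along convergent sequences $\kappa_p$, which gives uniformity. ∎

*Proof of Lemma 2* Put $y=b-z$, $y_1=b'-z$ and $y_2=G^{-1}(z-a')$. Since $v=(I+G)z$, we have $a=z-Gy$. By (3),

$$(y-y_2)^TG(y-y_1)=\langle a'-a,b-b'\rangle\le t\|b'\|_1-\langle a',b'\rangle.$$

Twice the left side equals $\|y\|_G^2+\|y-y_1-y_2\|_G^2-\|y_1\|_G^2-\|y_2\|_G^2$. Dropping the second term proves the lemma. ∎

*Proof of Lemma 3* Let $f$ be the $N(0,\Xi+\Xi^2)$ density. For fixed $U$, support $S$ and signs, the map $(b_S,a_{S^c})\mapsto v$ in (3) is affine, with Jacobian $\det G_{SS}$. By uniqueness of the lasso, the images of these maps partition $\mathbb R^p$ up to a null set (compare [21]). The required probability is therefore

$$\sum_{S,\ \mathrm{signs}}\int E_U\big[\det(G_{SS})\,f(U^Ta+\Xi U^Tb)\,1_{\mathrm{event}}\big]\,db_S\,da_{S^c}.\tag{13}$$

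Inside the expectation $a$ and $b$ are fixed, and hence so are $m,\kappa,u,\xi$ and $w$.

*The determinant.* Any possible value of $(U^Ta,U^Tb)$ can be carried to any other by a product $O$ of at most two reflections. Replacing $U$ by $UO^T$ changes $G$, and hence $G_{SS}$, by a matrix of rank at most four. Both versions of $G_{SS}$ have spectrum in $[x_p,x_1]$. Their determinants therefore differ by a factor of at most $(x_1/x_p)^4\le p^C$. By Haar invariance,

$$E[\det G_{SS}\mid U^Ta,U^Tb]\le p^CE\det G_{SS}=p^C\,\mathsf e_m\Big/\binom pm.\tag{14}$$

Here $\mathsf e_m$ is the $m$th elementary symmetric polynomial of the $x_j$, which is the sum of the principal minors of $G$ of order $m$.

*The Gaussian factor.* The direction $\omega$ is uniform. Given $\omega$, the vector $a'=U^Ta$ is uniform on the sphere of radius $\|a\|$ in $\omega^\perp$. The argument of $f$ in (13) is

$$(I+\kappa\Xi)a'+\|w\|\,\Xi\omega.$$

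Put $h=\|a\|^2/p=t^2/u^2$. By Stirling's formula, the sphere has area at least $p^{-C}(2\pi eh)^{p/2}$.

Thicken the sphere by $p^{-C'}$, both radially outward and in the direction $\omega$. For large $C'$, this moves $g$ by at most $p^{-2}$. It also changes $f$ by a bounded factor when $\|g\|\le p$. We may thus bound the integral over the sphere by $p^C$ times the integral over all $a'\in\mathbb R^p$, with $W_\kappa^+$ in place of $W_\kappa$. A linear change of variables gives

$$E_U\big[f\cdot1\{\|g\|\le p,\ (g,\omega)\in W_\kappa\}\big]\le p^C\frac{(2\pi eh)^{-p/2}}{\det(I+\kappa\Xi)}P_0(W_\kappa^+).\tag{15}$$

*Integration over $b$.* For fixed $a$, we have $\|b\|_1=\kappa ph/t$. Hence

$$db_S=\frac{(\kappa ph/t)^m}{(m-1)!}\,\frac{d\kappa}\kappa\,P_0(d\xi),$$

and $\int d\kappa/\kappa=O(\log p)$ over the permitted range.

*Integration over $a$.* Let $\phi_h$ be the $N(0,h)$ density. Since $\|a\|^2=ph$,

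$$(2\pi eh)^{-p/2}=\prod_{i=1}^p\phi_h(a_i)=\phi_h(t)^m(1-q)^{p-m}f_u(a_{S^c}).$$

Here $f_u$ is the probability density on $[-t,t]^{p-m}$ proportional to $\exp\{-u^2\|a_{S^c}\|^2/(2t^2)\}$. The derivative of $\log f_u$ in $u^2$ is bounded in absolute value by $p/2$. A net of mesh $1/p$ for $u^2\in[1,p]$ therefore gives $\int\sup_uf_u\le Cp^2$.

Insert these bounds in (13), and sum over the $2^m\binom pm$ signed supports and over $m$. The result is at most

$$p^C\sup_{\mathcal P}\ \frac{\kappa^m\mathsf e_m}{\prod_j(1+\kappa x_j)}\cdot\frac{(2p\phi(u)/u)^m(1-q)^{p-m}}{m!}\cdot P_0(B_m)P_0(W_\kappa^+).$$

The first fraction is the probability that a sum of independent Bernoulli variables with total mean $d$ equals $m$. By Chernoff's bound it is at most $e^{m-d}(d/m)^m$.

Mills' inequality gives $2\phi(u)/u\le q(1+u^{-2})$. So the second fraction is at most $(epq/m)^me^{-pq+m\chi}$. The product of these two bounds is $e^{\mathcal E}$. ∎

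*Proof of Lemma 4* Put $m_0=(dpq\,e^\chi)^{1/2}$ and $J(r)=r\log r-r+1\ge0$. Rearranging gives

$$\mathcal E=d(e^\chi-1)-\big(\sqrt{pq}-\sqrt{de^\chi}\big)^2-2m_0J(m/m_0).\tag{16}$$

We have $\chi\le2u^{-2}\le2$. If $pq\ge40d$, then (16) gives $\mathcal E\le-d$.

Otherwise $q<40d/p$. Since $u\ge1$, the normal tail estimate gives $u^2\ge c\log(ep/d)$. Together with $\mathcal E\le d(e^\chi-1)$, this proves (a).

If also $d/p\to0$, then $u^2\ge(2-o(1))\log(p/d)$. Hence $e^\chi-1\le(1+o(1))/(2\log(p/d))$, which proves the first part of (b).

Finally, suppose that $\mathcal E>-cd$. Both subtracted terms in (16) are then at most $(c+o(1))d$. For small $c$, this forces first $pq/d$, and then $m/d$, to be as close to 1 as desired. It also gives $u^2\approx2\log(p/d)$. ∎
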